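\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Like}{\textsc{Like}}
\newcommand{\BLike}{\textsc{Balanced Like}}
\newcommand{\DLike}{\textsc{Damped Like}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Online Fair Division with 0/1 Utilities: strategy-proofness\\ and bounded envy for any number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online fair division in which $k$ agents bid for the items they like, and each item goes at once to one of its bidders. For every $k$, we give a randomized mechanism that, with 0/1 utilities, is strategy-proof in expectation, is envy free ex ante, and has envy $O(\sqrt k)$ in every outcome, however many items arrive. Its probabilities can be kept within a factor $1\pm1/\sqrt k$ of those of the \Like{} mechanism, and we prove that all mechanisms this close to \Like{} have worst-case envy $\Omega(\sqrt k)$. The same lower bound holds for mechanisms that are strategy-proof for all additive utilities. We match it there for up to $3^{\sqrt k}$ items. We do not claim that our mechanisms are computationally efficient.
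\end{abstract}

\section{Introduction}

A food bank has to pass on each donation before it knows what the next will be. The charities that it serves should have no reason to misstate what they want, and none should be left far behind another by bad luck. Aleksandrov, Aziz, Gaspers and Walsh \cite{aagw} analysed two mechanisms for this problem. \Like{} draws the recipient of an item uniformly from its bidders. It is strategy-proof, but its envy ex post is unbounded. \BLike{} draws only from the bidders who hold the fewest items. With 0/1 utilities, it is envy free ex ante and has envy at most 1 ex post. It is also strategy-proof when there are two agents with 0/1 utilities, but it can be manipulated as soon as there are three \cite[Theorems 2, 3 and 8]{aagw}.

We obtain strategy-proofness, envy freeness ex ante and bounded envy ex post together for any number $k$ of agents with 0/1 utilities. Our bound on envy is $O(\sqrt k)$. It holds with certainty, after every item, and does not depend on the number of items (Theorem~\ref{thm:main}). The best bound that we know how to obtain from earlier techniques under these requirements is $2^{k-2}$. The order $\sqrt k$ is optimal among mechanisms whose probabilities are within a factor $1\pm1/\sqrt k$ of those of \Like{} (Theorem~\ref{thm:lower}). If strategy-proofness is required for all additive utilities, the optimal envy on 0/1 instances is again $\Theta(\sqrt k)$, provided the number of items is between $k^2$ and $3^{\sqrt k}$ (Theorems~\ref{thm:general} and~\ref{thm:lowerSP}).

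\section{Online fair division}

There are $k\ge2$ agents with non-negative additive utilities, and items $1,\dots,m$ arrive in order. When item $t$ arrives, a set $S_t$ of $s_t$ agents bid for it. A \emph{mechanism} must give the item to a member of $S_t$, without knowing $m$ or any later bid. Items with no bids are discarded. We write $L_i$ for the set of items on which agent $i$ bids, and $[t]$ for $\{1,\dots,t\}$. An agent is \emph{sincere} if she bids exactly for the items of positive utility. A mechanism is \emph{strategy-proof} if sincere bidding maximizes an agent's expected utility, even when she knows all the items and all the other bids in advance. Bids are fixed independently of the mechanism's random choices.

Given vectors $z_1,z_2,\ldots\in\mathbb R^k$ with $z_t$ supported on $S_t$, let
\[
\env_{ij}(z,t)=\sum_{h\in L_i\cap[t]}\bigl(z_h(j)-z_h(i)\bigr).
\]
Suppose agent $i$ is sincere and has 0/1 utilities. If $z_h$ indicates who receives item $h$, this is her \emph{envy ex post} of $j$. If $z_h$ lists the probabilities of receiving item $h$, it is her \emph{envy ex ante}. A mechanism is \emph{envy free ex ante} if no agent expects more utility from another agent's items than from her own.

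Let $u_t$ be the uniform distribution on $S_t$. A mechanism is \emph{$\eps$-close to \Like{}} if, for all bids, each bidder receives item $t$ with probability between $(1-\eps)/s_t$ and $(1+\eps)/s_t$. For arbitrary utilities, such a mechanism is strategy-proof and envy free ex ante up to a factor $(1+\eps)/(1-\eps)$.

There is a simple way to bound envy while keeping the probabilities of \Like{}. For each set $S$ separately, deal the items with $S_t=S$ to the members of $S$ in rounds, using a fresh random order in each round. Each set containing both $i$ and $j$ adds at most 1 to the envy of $i$ for $j$, and no other set adds anything. This gives the bound $2^{k-2}$ mentioned above.

To do better, we first choose probabilities that tilt slightly towards agents who have received less. This gives each agent a margin over every agent who bids differently from her. We then round the probabilities so that, apart from a term $O(\sqrt k)$, the rounding errors stay within the margins.

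\section{Strategy-proofness}

Fix $0<\eps\le1/3$ and put $\eta=1/k^2$. We maintain a vector $c_t$ of fractional \emph{loads}, starting from $c_0=0$. For $v\in\mathbb R^S$, let $P_S(v)$ be the unique minimizer $y\in\mathbb R^S$ of
\[
\frac12\sum_{i\in S}(y_i-v_i)^2+\eta\sum_{\{i,l\}\subseteq S}|y_i-y_l|.
\]
It is characterized by the existence of numbers $g_{il}=-g_{li}\in[-1,1]$ such that
\begin{equation}\label{eq:kkt}
y_i=v_i+\eta\sum_{l\in S\setminus\{i\}}g_{il},\qquad g_{il}=1\text{ whenever }y_l>y_i.
\end{equation}
When item $t$ arrives, we add $1/s_t$ to the load of each bidder, and then apply $P_{S_t}$ to the loads of the bidders. Other loads do not change. We set
\[
q_t=c_t-c_{t-1},\qquad p_t=(1-\eps)u_t+\eps q_t .
\]
By \eqref{eq:kkt}, the entries of $q_t$ sum to 1, and $|q_t(i)-1/s_t|\le\eta(s_t-1)$ for each bidder $i$. Hence
\begin{equation}\label{eq:range}
\eta\le q_t(i)\le 2/s_t\qquad(i\in S_t).
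\end{equation}
A \DLike{} mechanism is any mechanism that gives item $t$ to agent $i$ with probability $p_t(i)$. By \eqref{eq:range}, it is $\eps$-close to \Like{}.

\begin{example}
With two agents, suppose only agent 1 bids for the first item and both bid for all later ones. The loads are $(1,0)$, then $(\frac54,\frac34)$, then $(\frac32,\frac32)$. Agent 2 is thus favoured on the second and third items, after which $p_t=u_t$.
\end{example}

\begin{lemma}\label{lem:loads}
The update of the loads has the following properties.
\begin{enumerate}
\item[(a)] Increasing old loads does not decrease any new load.
\item[(b)] Withdrawing one agent's bid for item $t$ does not decrease $q_t(j)$ for any other agent $j$.
\item[(c)] If $i,j\in S_t$ and $c_t(j)>c_t(i)$, then $q_t(i)-q_t(j)\ge2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v\le v'$ have images $y,y'$ with multipliers $g,g'$, and let $U=\{i:y_i>y'_i\}$. For $i\in U$ and $l\notin U$ we have $y_l-y_i<y'_l-y'_i$, so $g_{il}\le g'_{il}$. When we sum \eqref{eq:kkt} over $U$, the pairs inside $U$ cancel. Thus $\sum_{i\in U}(y_i-y'_i)\le0$, and $U$ is empty.

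(b) Suppose agent $a$ withdraws and $s_t\ge2$. By \eqref{eq:kkt}, the original new loads of the other bidders are the image under $P_{S_t\setminus\{a\}}$ of the numbers $c_{t-1}(j)+1/s_t+\eta g_{ja}$. These are at most $c_{t-1}(j)+1/(s_t-1)$, so the argument for (a) applies.

(c) We have $g_{ij}=1$ and $g_{ji}=-1$. For any other bidder $l$, either $c_t(l)>c_t(i)$ and $g_{il}=1$, or $c_t(l)<c_t(j)$ and $g_{jl}=-1$. In both cases $g_{il}\ge g_{jl}$.
\end{proof}

An agent who passes up an item can gain later in two ways: her own load is lower, and the loads of her rivals are higher. Damping makes the total gain smaller than what she gives up.

\begin{theorem}\label{thm:sp}
With 0/1 utilities and any number of agents, every \DLike{} mechanism is strategy-proof.
\end{theorem}

\begin{proof}
Following \cite{aagw}, we show that an agent $a$ loses nothing by correcting her last insincere bid. The theorem follows by repeating this step. Let this bid concern item $t$, and fix all other bids. We compare the run in which $a$ bids for $t$ with the run in which she does not. Let $s$ be the number of bidders in the first run, and let $q=q_t(a)$ in that run.

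The final loads are a monotone function of $c_t$ by Lemma~\ref{lem:loads}(a), and their sum exceeds that of $c_t$ by a fixed amount. So raising entries of $c_t$ by a total of $x$ raises each final load by between $0$ and $x$. By Lemma~\ref{lem:loads}(b), the bid raises $c_t(a)$ by $q$ and lowers the other entries by a total of at most $q$. It therefore changes $c_m(a)$ by an amount in $[-q,q]$, and changes $\sum_{h>t}q_h(a)=c_m(a)-c_t(a)$ by an amount in $[-2q,0]$. As $a$ is sincere after $t$, the bid changes her expected utility from later items by an amount in $[-2\eps q,0]$.

If $a$ does not value item $t$, bidding for it thus cannot help her. If she does, then by \eqref{eq:range} bidding gains her at least
\[
\frac{1-\eps}{s}+\eps q-2\eps q\ \ge\ \frac{1-3\eps}{s}\ \ge\ 0.\qedhere
\]
\end{proof}

\section{Fairness ex ante}

An item \emph{separates} two agents if exactly one of them bids for it. Let $d_{ij}(t)$ be the number of items in $[t]$ that separate $i$ and $j$. We measure the margin of $i$ over $j$ using
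\[
\mu_{ij}(t)=\min_{0\le h\le t}\Bigl(d_{ij}(h)+|L_i\cap(h,t]|\Bigr).
\]
This counts the bids that $i$ would have to change in order to copy $j$ for a while and then leave. We call a minimizing $h$ an \emph{optimal cut}. Since $\mu_{ij}(t)=\min\{d_{ij}(t),\ \mu_{ij}(t-1)+\mathbf 1[t\in L_i]\}$, each item raises $\mu_{ij}$ by 0 or 1, and
\begin{equation}\label{eq:stall}
\text{if $t\in L_i$ does not raise $\mu_{ij}$, then $d_{ij}(t)=\mu_{ij}(t)$.}
\end{equation}

\begin{lemma}\label{lem:gap}
We have $|c_t(i)-c_t(j)|\le d_{ij}(t)$. Moreover, at most $k^2d_{ij}(t)$ items $h\le t$ have $p_h(i)\ne p_h(j)$.
\end{lemma}

\begin{proof}
A separating item widens the gap between the two loads by at most 1. By Lemma~\ref{lem:loads}(c), an item on which both bid either leaves a gap of zero or narrows the gap by at least $2\eta$. If the gap is zero both before and after such an item, the two probabilities agree. So unequal probabilities arise on $d_{ij}(t)$ separating items, on at most $d_{ij}(t)$ items that close a positive gap, and on at most $d_{ij}(t)/(2\eta)$ others. Finally, $2+k^2/2\le k^2$.
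\end{proof}

\begin{theorem}\label{thm:ante}
Let $\kappa=\eps/k^2$. For all bids, all $i\ne j$ and all $t$,
\[
-2\mu_{ij}(t)\le\env_{ij}(p,t)\le-\kappa\mu_{ij}(t).
\]
In particular, with sincere agents and 0/1 utilities, every \DLike{} mechanism is envy free ex ante.
\end{theorem}

\begin{proof}
For every $h$,
\begin{equation}\label{eq:identity}
-\env_{ij}(q,h)=c_h(i)-c_h(j)+\sum_{h'\in(L_j\setminus L_i)\cap[h]}q_{h'}(j).
\end{equation}
Let $h\le t$ be the last time with $c_h(j)\le c_h(i)$. By \eqref{eq:range}, the right side is at least $\eta|(L_j\setminus L_i)\cap[h]|$. Every item of $L_i\cap(h,t]$ adds at least $\eta$ to $-\env_{ij}(q,\cdot)$, by Lemma~\ref{lem:loads}(c) if $j$ bids for it and by \eqref{eq:range} otherwise. Also $-\env_{ij}(u,t)\ge|(L_i\setminus L_j)\cap[t]|/k$. Since $(1-\eps)/k\ge\eps\eta=\kappa$, we get
\[
-\env_{ij}(p,t)\ge\kappa\bigl(d_{ij}(h)+|L_i\cap(h,t]|\bigr)\ge\kappa\mu_{ij}(t).
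\]
For the other inequality, let $h$ be an optimal cut. By Lemma~\ref{lem:gap}, \eqref{eq:identity} is at most $2d_{ij}(h)$, and $-\env_{ij}(u,h)\le d_{ij}(h)$. Each later item of $L_i$ adds at most 1.
\end{proof}

\section{Fairness ex post}

We now correlate the draws for different items. In this section $3^{-\sqrt k}\le\eps\le1/3$, all implied constants are absolute, and items with no bids are ignored. Put
\[
\delta=\kappa/100,\qquad M=\lceil(100k/\kappa)^4\rceil,\qquad T=2k^4M.
\]
Both $T$ and $1/\delta$ are at most $\exp(O(\sqrt k))$.

We call item $t$ \emph{critical} if, for some $i\ne j$, either
\begin{itemize}
\item $d_{ij}(t)\le M$ and $p_t(i)\ne p_t(j)$, or
\item item $t$ raises $\mu_{ij}$ to a value at most $M$.
\end{itemize}
All other items are \emph{routine}. By Lemma~\ref{lem:gap}, there are at most $T$ critical items, however large $m$ is.

The \emph{classes} at time $t$ are the connected components of the graph that joins $i$ and $j$ when $d_{ij}(t)\le M$. Classes can only split. Time is therefore divided into at most $k$ \emph{periods}, during each of which the classes are fixed. If $t$ is routine, then $p_t$ is constant on each class, and so $S_t$ is a union of classes. Hence two agents in the same class at time $t$ have bid alike on every routine item so far.

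For the critical items, we use the following result (Theorem 1.1 of \cite{at}, with its free parameter set to 1).

\begin{lemma}[Altschuler and Tikhomirov]\label{lem:at}
There are constants $C,c>0$ such that, for every $d\ge2$, a randomized online algorithm has the following guarantee. Given any fixed sequence $a_1,\dots,a_N\in[-1,1]^n$ of vectors with at most $d$ non-zero entries each, it chooses signs $\sigma_h$ with
\[
\Pr\Bigl[\max_{t\le N}\Bigl\|\sum_{h\le t}\sigma_ha_h\Bigr\|_\infty>C\sqrt d\Bigr]\le CN\exp\bigl(-cd/\log^3(ed)\bigr).
\]
\end{lemma}

This guarantee can fail, whereas we need a bound in every outcome. We therefore allow our rounding procedure to stop. The key point is that stopping does not bias it.

\begin{lemma}\label{lem:round}
Let each $z_t$ be a probability vector supported on $S_t$, determined by the bids on $[t]$, and constant on classes if $t$ is routine. There is a randomized online procedure that, at each item, either proposes a bidder or stops for good, with the following properties. Write $w_t$ for the indicator vector of the proposed bidder.
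\begin{enumerate}
\item[(a)] It proposes $j$ for item $t$ with probability $\alpha_tz_t(j)$. Here $1=\alpha_0\ge\alpha_1\ge\dots\ge1-\delta$, and $\alpha_t$ depends only on the bids on $[t]$, not on $z$.
\item[(b)] If it has made proposals for all of $[t]$, then $\env_{ij}(w-z,t)\le\kappa\mu_{ij}(t)/4+O(\sqrt k)$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Stages.} We first round $z_t$ to a random probability vector $x_t^t$ whose entries are multiples of $2^{-t}$. We do this independently for each $t$, preserving the mean and moving each entry by less than $2^{-t}$. (Shift the partial sums of $2^tz_t$ by one uniform number in $[0,1)$ and round them down.) The vector then passes through stages $t,t-1,\dots,0$, each with its own randomness.

Stage $\ell\ge1$ acts on the items $t\ge\ell$, and turns $x_t^\ell$ into a vector $x_t^{\ell-1}$ of multiples of $2^{-(\ell-1)}$. An even number of entries of $x_t^\ell$ are odd multiples of $2^{-\ell}$. We pair them in order of index. For each pair $a<b$, we choose a sign $\sigma$ and add $\sigma2^{-\ell}(e_a-e_b)$, where $e_a$ is the $a$th unit vector. The result is again a probability vector supported on $S_t$. The signs are chosen as follows.
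\begin{itemize}
\item On a critical item, we pass the $k\times k$ matrix $\mathbf 1_{S_t}(e_a-e_b)^\top$ to this stage's copy of the algorithm in Lemma~\ref{lem:at}, with $d=2k$. All its answers are multiplied by one fair sign, drawn at the start.
\item The routine items of a period on which the pair $a,b$ is formed make up a \emph{queue}. We cut it into consecutive \emph{blocks} of two. The first item of a block gets a fresh fair sign, and the second gets the opposite sign.
\end{itemize}

Stage 0 receives a unit vector $x_t^0=e_a$. If $t$ is critical, it proposes $a$. If $t$ is routine, it proposes an agent drawn uniformly from those members of $a$'s class who have been proposed for the fewest routine items. These counts always differ by at most 1 within a class. Here a queue consists of the routine items of a period that are sent to one class. We cut it into blocks after each item that equalizes the counts in that class. Every block, except possibly the first and last of its queue, is dealt to the class by a uniformly random bijection.

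Let $\Pi_t$ average a vector over each class if $t$ is routine, and let it be the identity if $t$ is critical. Define the errors $y_t^0=w_t-\Pi_tx_t^0$ and $y_t^\ell=2^\ell\Pi_t(x_t^{\ell-1}-x_t^\ell)$ for $1\le\ell\le t$, with $y_t^\ell=0$ for $\ell>t$. They are supported on $S_t$ and have entries in $[-1,1]$. As $\Pi_tz_t=z_t$,
\begin{equation}\label{eq:decomp}
w_t-z_t=\sum_{\ell\ge0}2^{-\ell}y_t^\ell+\Pi_t(x_t^t-z_t).
\end{equation}
Over all items, the last term contributes at most 2 to any $\env_{ij}$.

\medskip\noindent\emph{Errors on routine items.} Fix a stage $\ell$ and its whole input sequence. In each period there are at most $k^2$ queues, and each item lies in at most $k$ blocks. On routine items, $y^\ell$ is the sum of the contributions of the blocks. A block's contributions to an agent $l$ vanish unless $l$ bids for all its items. Their sum over any subset of the block lies in $[-1,1]$. For a block that is neither first nor last in its queue, they have mean zero on each item and sum to zero over the block. Given the earlier periods, the blocks of a period are fixed sets of items, and their contributions are independent.

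For any interval $I$, only the first and last block that $I$ meets in each queue can have a non-zero sum over $I$. So we always have
\begin{equation}\label{eq:count}
\Bigl|\sum_{h\in I\text{ routine}}y_h^\ell(l)\Bigr|\le2k^3 .
\end{equation}
Next, suppose $\mu_{ij}(t)=n\ge1$ and $l$ is in the class of $j$ at time $t$. We claim that, for $\lambda>0$,
\begin{equation}\label{eq:tail}
\Pr\Bigl[\Bigl|\sum_{h\in L_i\cap[t]\text{ routine}}y_h^\ell(l)\Bigr|>3k^3+k\lambda\Bigr]\le2k\exp\Bigl(-\frac{\lambda^2}{2kn}\Bigr).
\end{equation}
Take an optimal cut $h^*$. In each queue, set aside the first block, the last block begun by time $t$, and any block with items on both sides of $h^*$. These contribute at most $3k^3$ in all. Any other block contributes zero unless $l$, and hence $j$, bids for all its items while $i$ bids for some but not all. Such a block contains either a separating item in $[h^*]$ or an item of $L_i\cap(h^*,t]$. There are $n$ of these items, and so at most $kn$ such blocks. Hoeffding's inequality in each period, and a union bound over the periods, give \eqref{eq:tail}.

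\medskip\noindent\emph{Tests.} At items $t\ge\ell$, stage $\ell$ runs two kinds of test.
\begin{enumerate}
\item[(T1)] Suppose item $t$ raises $\mu_{ij}$ to a value $n>M$. For every $l$ in the class of $j$, test that the sum in \eqref{eq:tail} has absolute value at most $3k^3+k(\ell+1)n^{3/4}$.
\item[(T2)] Suppose item $t$ is critical and $1\le\ell\le\ell_0=\lceil\log_2T\rceil$. For all $i$ and $j$, test that $\sum_{h\in L_i\cap[t]\text{ critical}}y_h^\ell(j)$ has absolute value at most $C\sqrt{2k}$.
\end{enumerate}
By \eqref{eq:tail} and $e^{-x}\le24/x^4$, a test (T1) fails with probability at most $768k^6(\ell+1)^{-8}n^{-2}$. Summed over all pairs, all $n>M$ and all $\ell$, these bounds total at most $800k^8/M\le\delta/2$.

There are at most $\ell_0T$ tests (T2). By Lemma~\ref{lem:at}, each fails with probability at most $CkT\exp(-2ck/\log^3(2ek))$. Since $T$ and $1/\delta$ are at most $\exp(O(\sqrt k))$, these bounds total at most $\delta/2$ once $k$ exceeds an absolute constant. For smaller $k$, $T$ is bounded. We enlarge $C$ so that (T2) cannot then fail, and use the bound zero.

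Let $f_t^\ell$ be the sum of these bounds over the tests of stage $\ell$ at item $t$, and let $\alpha_t^\ell=1-\sum_{h\le t}f_h^\ell$. These numbers depend only on the bids on $[t]$, and the sum of all the $f_t^\ell$ is at most $\delta$.

\medskip\noindent\emph{Stopping without bias.} Each stage has a flag, which starts up and, once lowered, stays down. The stages keep computing whatever the state of the flags. We arrange that, for every input to stage $\ell$, its flag is up after item $t$ with probability exactly $\alpha_t^\ell$. Suppose this holds for $t-1$. Let $\pi$ be the probability, given the input so far, that the flag is up after $t-1$ and the tests at $t$ are passed. Then $\pi\ge\alpha_{t-1}^\ell-f_t^\ell=\alpha_t^\ell$. In this event, we keep the flag up with probability $\alpha_t^\ell/\pi$, using a fresh coin. Otherwise the flag is down. The procedure stops when any flag is lowered.

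Let $F_t^\ell$ indicate that the flag is up after item $t$. For $\ell\ge1$ and a fixed input, negating all the signs of the stage changes neither their distribution nor the result of any test. Hence
\[
\E[F_t^\ell x_t^{\ell-1}\mid\text{input}]=\alpha_t^\ell x_t^\ell .
\]
For stage 0, take two agents in the same class at time $t$, and exchange them in all proposals for routine items up to $t$. They were in the same class at all earlier times, so the distribution of the proposals is unchanged. So is the result of every test, because (T1) ranges over a whole class. Hence
\[
\E[F_t^0w_t\mid\text{input}]=\alpha_t^0\,\Pi_tx_t^0 .
\]
The randomness of a stage is independent of its input and of the flags of higher stages. Applying these identities to stages $0,1,\dots,t$ in turn gives
\[
\E[F_t^0\cdots F_t^t\,w_t]=\alpha_t\Pi_tz_t=\alpha_tz_t,\qquad\text{where }\alpha_t=\prod_{\ell\le t}\alpha_t^\ell\ge1-\delta.
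\]
This proves (a).

\medskip\noindent\emph{The error bound.} Suppose all tests up to item $t$ have been passed. Consider first the critical items in $\env_{ij}(w-z,t)$. Stage 0 makes no error on them. By (T2), stages $1,\dots,\ell_0$ contribute at most $2C\sqrt{2k}$ through \eqref{eq:decomp}. The higher stages contribute at most $2T2^{-\ell_0}\le2$. So the critical items contribute $O(\sqrt k)$. For the routine items, let $n=\mu_{ij}(t)$. There are two cases.

In the first case, $n\le M$. Let $t_1$ be the last routine item of $L_i\cap[t]$; if there is none, routine items contribute nothing. Being routine, $t_1$ does not raise $\mu_{ij}$, so $d_{ij}(t_1)\le M$ by \eqref{eq:stall}. Thus $i$ and $j$ are in the same class up to time $t_1$. On the routine items up to $t_1$, they bid alike, have equal entries in $z$, and are proposed equally often to within 1. So routine items contribute at most 1.

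In the second case, $n>M$. Let $t_0$ be the item that raised $\mu_{ij}$ to $n$. At that time, the sum in \eqref{eq:tail} with $l=j$ satisfied the bound in (T1) for every stage (it was zero for $\ell>t_0$). If $L_i\cap(t_0,t]$ is non-empty, let $t_1$ be its last item. By \eqref{eq:stall}, $d_{ij}(t_1)=n\le d_{ij}(t_0)$, so no item in $(t_0,t_1]$ separates $i$ and $j$. The sum has therefore since changed by the sum of $y_h^\ell(j)$ over \emph{all} routine items in $(t_0,t_1]$. This is at most $2k^3$ by \eqref{eq:count}. The terms $y_h^\ell(i)$ contribute at most another $2k^3$, again by \eqref{eq:count}. Apart from the last term of \eqref{eq:decomp}, routine items thus contribute at most
\[
\sum_{\ell\ge0}2^{-\ell}\bigl(7k^3+k(\ell+1)n^{3/4}\bigr)=14k^3+4kn^{3/4}\le\kappa n/4,
\]
as $n\ge(100k/\kappa)^4$. This proves (b).
\end{proof}

If the procedure stops, we finish with a backup rule that has small envy on every interval of items. We compensate for its probabilities in the vectors that we round.

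\begin{theorem}\label{thm:main}
For every $k\ge2$ and $3^{-\sqrt k}\le\eps\le1/3$, there is a mechanism that is $\eps$-close to \Like{} and has the following properties with 0/1 utilities. It is strategy-proof. With sincere agents, it is envy free ex ante, and its envy ex post is $O(\sqrt k)$ after every item in every outcome. The constant does not depend on $k$, $\eps$ or the number of items.
\end{theorem}

\begin{proof}
The backup rule keeps two lists of the agents, one for critical items and one for routine items. Each starts in uniformly random order. An item goes to the first bidder on its list, who then moves to the back of that list. We simulate this rule on all items from the start, independently of everything else. Let $b_t$ be its vector of probabilities for item $t$. By symmetry, $b_t$ is constant on classes when $t$ is routine.

Consider one list. Once $j$ wins, she stays behind $i$ until $i$ wins. So between two wins of $j$ on items of $L_i$ there is a win of $i$. With both lists, the backup rule therefore creates envy at most 2 on any interval of items. Similarly, the wins of $i$ and $j$ on one list alternate during any stretch with no separating item. Up to an optimal cut $h$, there are $d_{ij}(h)$ separating items and at most $d_{ij}(h)+1$ such stretches. Each of these, and each item of $L_i\cap(h,t]$, changes the envy on that list by at most 1. Adding the two lists and taking expectations,
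\begin{equation}\label{eq:backup}
|\env_{ij}(b,t)|\le4\mu_{ij}(t)+2 .
\end{equation}

The numbers $\alpha_t$ in Lemma~\ref{lem:round} do not depend on $z$, so we may define
\[
z_t=\frac{p_t-(1-\alpha_t)b_t}{\alpha_t}=p_t+\beta_t(p_t-b_t),\qquad\beta_t=\frac{1-\alpha_t}{\alpha_t}\le2\delta .
\]
Every bidder has $p_t(j)\ge(1-\eps)/k\ge\delta$, so $z_t$ is a probability vector. It meets the other conditions of Lemma~\ref{lem:round} because $p_t$ and $b_t$ do. Our mechanism follows the proposals of that lemma until the procedure stops, and follows the backup rule from then on. Its probabilities for item $t$ are exactly $\alpha_tz_t+(1-\alpha_t)b_t=p_t$. It is thus a \DLike{} mechanism, and Theorems~\ref{thm:sp} and~\ref{thm:ante} apply.

It remains to bound envy ex post. Write $n=\mu_{ij}(t)$ and $G(h)=\env_{ij}(p-b,h)$. By Theorem~\ref{thm:ante} and \eqref{eq:backup}, $|G(h)|\le6n+2$ for all $h\le t$. As $\beta_h$ is non-decreasing and $\beta_0=0$, summation by parts gives
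\[
\env_{ij}(z-p,t)=\sum_{h\le t}(\beta_h-\beta_{h-1})\bigl(G(t)-G(h-1)\bigr)\le4\delta(6n+2)\le\kappa n/4+1 .
\]
So, for as long as the procedure has not stopped,
\begin{align*}
\env_{ij}(w,t)&=\env_{ij}(p,t)+\env_{ij}(z-p,t)+\env_{ij}(w-z,t)\\
&\le-\kappa n+\kappa n/4+\kappa n/4+O(\sqrt k)\le O(\sqrt k).
\end{align*}
All the items after it stops add at most 2.
\end{proof}

On the first $3^{\sqrt k}$ items no margin is needed, and we can keep exactly the probabilities of \Like{}.

\begin{theorem}\label{thm:general}
For every $k\ge2$, there is a mechanism that is strategy-proof and envy free ex ante for all additive utilities. With sincere agents and 0/1 utilities, its envy in every outcome is $O(\sqrt k)$ if $m\le3^{\sqrt k}$, and at most $2^{k-2}+O(\sqrt k)$ for every $m$.
\end{theorem}

\begin{proof}
Put $T=\lfloor3^{\sqrt k}\rfloor$ and $\delta=1/(kT)$. On the first $T$ items, run the construction above with $p_t=u_t$, treating every item as critical and omitting the tests (T1). The analysis of critical items used only that $T$ and $1/\delta$ are at most $\exp(O(\sqrt k))$. It gives $\env_{ij}(w-z,t)\le O(\sqrt k)$ until the procedure stops. The vectors $z_t$ are non-negative as $\delta\le1/k$. Also $\env_{ij}(z-u,t)\le4\delta T\le2$ and $\env_{ij}(u,t)\le0$, and the backup rule adds at most 2. After item $T$, deal the items of each set of bidders in random rounds, as in Section~2.

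The probabilities are exactly those of \Like{}. An agent's chance of an item is thus unaffected by her bids on other items, and no other agent has a larger chance of an item on which she bids. This gives strategy-proofness and envy freeness ex ante.
\end{proof}

\section{Lower bounds}

Could the envy be smaller? Not if we stay near \Like{}. The difficulty arises when many agents like everything, while many others compare the bundles of these agents on different sets of items.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/\sqrt k$. Every mechanism that is $\eps$-close to \Like{} has an outcome with envy $\Omega(\sqrt k)$ on some instance with 0/1 utilities, sincere agents and at most $k^2$ items. This holds even if it sees all the bids in advance.
\end{theorem}

\begin{proof}
One item liked by two agents forces envy 1, so we may suppose $n=\lfloor k/40000\rfloor\ge1$. Then $\eps\le1/(200\sqrt n)$. Let $N=100n$. We use the standard fact that there are $a_1,\dots,a_N\in\{-1,1\}^n$ with
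\begin{equation}\label{eq:embed}
\frac1N\sum_{i=1}^N|\langle a_i,x\rangle|\ge\frac12\|x\|_2\qquad\text{for all }x\in\mathbb R^n .
\end{equation}
Indeed, choose the $a_i$ independently and uniformly. For a unit vector $x$, Khintchine's inequality \cite{szarek} shows that the left side has mean at least $1/\sqrt2$. By symmetrization and contraction \cite{lt}, its largest shortfall below its mean, over all unit $x$, has expectation at most $2\sqrt{n/N}=1/5$. As $1/\sqrt2-1/5>1/2$, some choice works.

There are $n$ kinds of item, with $2N$ copies of each. We have $3N$ \emph{general} agents who like every item. For each $i\le N$, agent $i^+$ likes the kinds $h$ with $a_i(h)=1$, and agent $i^-$ likes the other kinds. The remaining agents like nothing. Each item has $4N$ bidders, and there are $200n^2\le k^2$ items.

Let $x_j(h)$ be the number of items of kind $h$ received by general agent $j$. Then $\E x_j(h)\ge(1-\eps)/2\ge1/4$. In every outcome, at least a third of the general agents receive no item of kind $h$. So, for general agents $j$ and $j'$ chosen uniformly and independently, $\E|x_j(h)-x_{j'}(h)|\ge1/12$. It follows that $\E\|x_j-x_{j'}\|_2\ge\sqrt n/12$. By \eqref{eq:embed}, there are fixed $i,j,j'$ with
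\[
\E|\langle a_i,x_j-x_{j'}\rangle|\ge\sqrt n/24 .
\]

Suppose envy never exceeds $r\ge0$. Let $X$ be the envy ex post of $i^+$ or $i^-$ for a general agent. Each of the $2Nn$ items contributes at least $-2\eps/(4N)$ to its mean, so $\E X\ge-\eps n$. Hence $\E|X|=2\E\max\{X,0\}-\E X\le2r+\eps n$. With the obvious notation,
\[
\langle a_i,x_j-x_{j'}\rangle=X_{i^+j}-X_{i^+j'}-X_{i^-j}+X_{i^-j'} .
\]
Thus $\sqrt n/24\le8r+4\eps n\le8r+\sqrt n/50$, and $r\ge\sqrt n/400$.
\end{proof}

Strategy-proofness for general utilities is enough on its own to force this bound.

\begin{theorem}\label{thm:lowerSP}
Every mechanism that is strategy-proof for all additive utilities has an outcome with envy $\Omega(\sqrt k)$ on some instance with 0/1 utilities, sincere agents and at most $k^2$ items.
\end{theorem}

\begin{proof}
Relabel the agents uniformly at random before running the mechanism. This preserves strategy-proofness and any worst-case bound on envy, and makes the probabilities symmetric in the agents. We show that they are now those of \Like{}, so that Theorem~\ref{thm:lower} applies with $\eps=0$.

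Call an agent's set of bids before item $t$ her \emph{history}. Any history can be sincere for an agent who has almost all her utility in item $t$. So a bidder's chance of item $t$ cannot depend on her own history. Fix $S_t$ and the histories of the agents outside it. A bidder's chance is then a function $\phi(H)$ of the multiset $H$ of the histories of the other $s_t-1$ bidders.

We prove $\phi(H)=1/s_t$ by induction on the number of non-empty histories in $H$. Let the bidders have the histories in $H$ together with one empty history. Each bidder with a non-empty history has chance $1/s_t$ by induction. All the others, of whom there is at least one, have chance $\phi(H)$. The chances sum to 1, so $\phi(H)=1/s_t$.
\end{proof}

\section{Related work}

The closest work after \cite{aagw} is by Aleksandrov and Walsh \cite{aw}. They show that, with general utilities, strategy-proofness makes an agent's chances independent of her own earlier bids, and that adding envy freeness ex ante forces the probabilities of \Like{}. The first of these facts also starts our proof of Theorem~\ref{thm:lowerSP}. Theorems~\ref{thm:general} and~\ref{thm:lowerSP} determine the order of the envy in their class when $k^2\le m\le3^{\sqrt k}$. Offline, 0/1 utilities allow strategy-proofness together with envy at most 1 \cite{hpps,bef}, but those mechanisms need all the bids at the outset.

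Benad\`e et al.\ \cite{bkpp} introduced online envy minimization for general utilities, and Halpern et al.\ \cite{hpvx} related it to multicolour discrepancy. Their envy bounds grow with the number of items. Cohen, Teh and Wooldridge \cite{ctw} show that \Like{} is multiplicatively close to envy free, with high probability, once logarithmically many items are removed. Our bounds are additive and hold in every outcome, but only for 0/1 utilities.

Several of our tools are borrowed. The map $P_S$ is total variation denoising \cite{rof} on a complete graph, and Lemma~\ref{lem:loads}(a) is its usual comparison principle. Rounding one binary digit at a time is due to Lov\'asz, Spencer and Vesztergombi \cite{lsv}. Alternating a random sign on each pair comes from work on the carpool problem \cite{ajtai}. Lemma~\ref{lem:at} builds on a coupling of Aden-Ali \cite{adenali}. The backup is the familiar rule of serving whoever has waited longest; see \cite{ww} for a related use in online fair division. Theorem~\ref{thm:lower} is modelled on the lower bound of Manurangsi and Meka \cite{mm} for multicolour discrepancy. It uses a random embedding of $\ell_2$ into $\ell_1$ (see \cite{schechtman}), since we must control envy on average and not only at its largest.

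\section{Conclusions}

With 0/1 utilities, strategy-proofness, envy freeness ex ante and envy $O(\sqrt k)$ ex post can be had together online, for any number of agents and items. Table~\ref{tab:summary} compares our mechanisms with those of \cite{aagw}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
 & strategy-proof & envy free ex ante & envy ex post (0/1 utilities)\\ \hline
\Like{} & all utilities & all utilities & unbounded\\
\BLike{} & 0/1 utilities, $k=2$ & 0/1 utilities & 1\\
Theorem~\ref{thm:main} & 0/1 utilities, any $k$ & 0/1 utilities & $O(\sqrt k)$ for every $m$\\
Theorem~\ref{thm:general} & all utilities & all utilities & $O(\sqrt k)$ for $m\le3^{\sqrt k}$\\ \hline
\end{tabular}
\caption{Guarantees for $k$ agents and $m$ items. The order $\sqrt k$ is optimal for mechanisms that are $(1/\sqrt k)$-close to \Like{}, and for mechanisms that are strategy-proof for all additive utilities.}
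\label{tab:summary}
\end{table}

Three questions remain. First, our lower bounds do not cover mechanisms that are strategy-proof only for 0/1 utilities and are far from \Like{}. We do not know whether these can have constant envy. Second, we do not know whether the limit on the number of items in Theorem~\ref{thm:general} can be removed. Third, our mechanisms use exact probabilities, such as $\pi$ in Lemma~\ref{lem:round}, that we have not shown how to compute efficiently. A food bank would need a version that avoids them.

\end{document}
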